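\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Drift estimation from the empirical covariance]{Minimax bounds for drift
estimation from the empirical covariance of linear SPDEs with fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the drift of a diagonalizable linear SPDE with additive
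fractional noise can be estimated from the time-integrated covariance matrix of
its first $N$ Fourier modes. The time horizon is fixed, the initial condition is
zero, the Hurst index $H$ is known and the eigenvalues have power growth. The
pathwise least-squares estimator of K\v r\'\i\v z and \v Snup\'arkov\'a uses the
diagonal of this matrix and the terminal values, and it slows down for
$H\geq 3/4$. We prove a minimax lower bound for every fixed design that observes
at most $b$ entries per row and the modes at $b$ times. For the coefficient of
the leading operator, it shows that the least-squares rate cannot be improved
with the same data. Although the modes are independent, the off-diagonal entries
can improve it. An estimator built from the eigenvalues of diagonal blocks
attains the lower bound for all $b\leq N$, outside an explicit range of growth
exponents that never occurs for a leading coefficient or for the heat equation.
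For $H>3/4$, the minimax rate for the diffusivity based on the whole matrix is
$N^{-(3-2H)}$ in dimension one, strictly between the least-squares and the
maximum likelihood rates. In higher dimensions it is the maximum likelihood
rate. In dimension three with $H>7/8$, the mean-reversion coefficient has no
consistent estimator based on the diagonal, while the whole matrix gives the
rate $N^{-1/6}$.
\end{abstract}

\maketitle

\section{Introduction}

In the spectral approach to statistics for SPDEs, one observes the first $N$
Fourier modes $x_1,\dots,x_N$ of the solution on a fixed interval $[0,T]$. For a
diagonalizable linear equation these are independent Ornstein--Uhlenbeck
processes with drifts $\mu_k=\lambda\alpha_k+\beta_k$, where $\lambda$ is
unknown. The maximum likelihood estimator (MLE) converges at the rate
$(\sum_{k\leq N}\alpha_k^2/\mu_k)^{-1/2}$ whenever the series diverges. This goes
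back to Huebner and Rozovskii \cite{HR} for white noise, and was proved by
Cialenco, Lototsky and Posp\'\i\v sil \cite{CLP} for fractional noise with Hurst
index $H\geq 1/2$. The rate does not involve $H$, but for $H>1/2$ the MLE requires
singular integral transforms of the trajectories.

Two much simpler estimators are available for all $H\in(0,1)$: the weighted
minimum-contrast estimator of K\v r\'\i\v z \cite{K} and the pathwise
least-squares estimator (LSE) of K\v r\'\i\v z and \v Snup\'arkov\'a \cite{KS}.
They use only the energies $\int_0^Tx_k^2\d t$ and, in the second case, the
endpoint values of the modes. When $\lambda$ multiplies the leading operator,
they have the above rate for $H<3/4$. They lose a logarithm at $H=3/4$ and a
power of $N$ for $H>3/4$. The same threshold appears for one process observed
over a long time \cite{HNZ}. For quadratic variations, a classical remedy is to
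filter the process in time \cite{IL}, which means returning to the trajectories.

We ask whether the loss is caused by these estimators or by their data, and what
changes if the whole matrix
\begin{equation}\label{eq:G}
G_{jk}=\int_0^Tx_j(t)x_k(t)\d t,\qquad j,k\leq N,
\end{equation}
is kept. Up to the factor $T$, this is the empirical covariance of the observed
field. Its off-diagonal entries look useless: they have mean zero for every
$\lambda$, and they do not appear in the likelihood of the trajectories.

The minimax lower bounds for SPDEs in \cite{HT,ATW,PR} concern Gaussian
observations and noise that is white in time. The matrix \eqref{eq:G} is not
Gaussian, and for $H>3/4$ matrices of this type have non-Gaussian
Rosenblatt--Wishart limits, see Nourdin and Zheng \cite{NZ}. We know of no earlier
lower bound that detects the loss for $H\geq3/4$, and of no earlier estimator in
this model that gains from the off-diagonal entries.

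We assume a zero initial condition, known $H$, a compact parameter interval and
power growth $\alpha_k\asymp k^{M_1}$, $\mu_k\asymp k^M$. Suppose that at most $b$
entries in each row of \eqref{eq:G} are observed, together with the values of all
$N$ modes at $b$ times, the design being fixed in advance. Put
\begin{equation}\label{eq:I}
\I_{N,b}=\sum_{k=1}^Nk^{2M_1-M}\rho\Big(\frac b{k^M}\Big),\qquad
\rho(u)=\begin{cases}
1,&H<3/4,\\
\big(1+\log_+(1/u)\big)^{-1},&H=3/4,\\
(u\wedge1)^{4H-3},&H>3/4.
\end{cases}
\end{equation}
Theorem~\ref{thm:lower} shows that the worst-case mean square error of every
estimator is at least of order $1/\I_{N,b}$. Theorem~\ref{thm:minimax} shows that
this order is attained for $b=1$, and that it is attained uniformly in
$1\leq b\leq N$ unless
\begin{equation}\label{eq:exception}
1<M\leq 2M_1+1\leq(4H-2)M.
\end{equation}
This exception never occurs for a leading coefficient ($M_1=M$), nor for either
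coefficient of the heat equation with mean reversion.

Consider a leading coefficient. The case $b=1$ proves that the rates of \cite{KS},
including the logarithm, are optimal for the data used there. If $H>3/4$, the
information then grows like $b^{4H-3}$ until $b$ reaches the order of
$N\wedge\mu_N$. The whole matrix therefore improves the rates of \cite{K,KS} by a
power of $N$, and it gives the rate of the MLE exactly when $M\leq1$. For a
lower-order coefficient, it can make consistent estimation possible where the
diagonal does not.

The lower bound uses the representation of a score as the conditional expectation
of a divergence, an idea known from Gobet \cite{G}. Our task is to find a vector
field with the correct dependence on $b$. The estimator applies a sublinear
function to the eigenvalues of a centered matrix. Related devices serve a
different purpose in the robust mean estimators of Catoni \cite{C} and Minsker
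\cite{Mi}. As in Guionnet and Zeitouni \cite{GZ}, the fluctuations of the spectral
statistic are controlled through its gradient.

Section~\ref{sec:setup} describes the observations and the covariance of one mode.
The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:estimator}
constructs the estimator, and Section~\ref{sec:speed} bounds its risk and treats
the heat equation. Section~\ref{sec:conclusions} records what remains open. The
Appendix states the Gaussian inequalities that we use.

\section{Problem setup}\label{sec:setup}

\subsection{The model}
Let $B^H$ be a cylindrical fractional Brownian motion with known $H\in(0,1)$, and let
\[
\d X(t)=(\lambda A+B)X(t)\d t+\d B^H(t),\qquad X(0)=0,
\]
where $\lambda\in\Theta=[\lambda_-,\lambda_+]$ and $0<\lambda_-<\lambda_+<\infty$.
The operators $A$ and $B$ have a common orthonormal eigenbasis, with eigenvalues
$-\alpha_k<0$ and $-\beta_k\leq0$. The Fourier modes are
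\[
x_k(t)=\int_0^t\e^{-\mu_k(t-s)}\d B^H_k(s),\qquad
\mu_k=\mu_k(\lambda)=\lambda\alpha_k+\beta_k,
\]
with independent standard fractional Brownian motions $B_k^H$. All our results
assume that
\begin{equation}\label{eq:growth}
\alpha_k\asymp k^{M_1},\qquad\alpha_k+\beta_k\asymp k^M,\qquad
0\leq M_1\leq M,\quad M>0.
\end{equation}
For elliptic operators of orders $2m_1$ and $2m_2$ in dimension $d$, the exponents
are $M_1=2m_1/d$ and $M=2\max(m_1,m_2)/d$. We write
\[
\nu_k=k^M,\qquad a_k=k^{M_1-M}\leq1,
\]
so that $\mu_k\asymp\nu_k$, $\alpha_k/\mu_k\asymp a_k$ and
$\I_{N,b}=\sum_{k\leq N}a_k^2\nu_k\rho(b/\nu_k)\geq1$. Note that $\rho$ is
nondecreasing and $\rho(u)/u$ is nonincreasing.

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to
positive constants. These constants, like $c$ and $C$, depend only on $H$, $T$,
$\Theta$, the exponents and constants in \eqref{eq:growth}, and the order of a
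moment when one is present. Self-adjoint operators are compared as quadratic
forms. We use $|\cdot|$ for the norm of a vector, and $\|\cdot\|$, $\|\cdot\|_2$,
$\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms.

\subsection{Statistical problem}
Let $1\leq b\leq N$ be integers. A \emph{design of width $b$} consists of
deterministic sets $\mathcal T\subset[0,T]$ and $\cN(k)\subset\{1,\dots,N\}$,
$k\leq N$, each with at most $b$ elements. We require that $k\in\cN(k)$, and that
$j\in\cN(k)$ if and only if $k\in\cN(j)$. The data are
\begin{equation}\label{eq:data}
G_{jk}\quad\big(k\leq N,\ j\in\cN(k)\big),\qquad
x_k(t)\quad\big(k\leq N,\ t\in\mathcal T\big).
\end{equation}
The pathwise LSE is a function of the design of width one with
$\mathcal T=\{T\}$. Width $N$ allows the whole matrix \eqref{eq:G}. The minimax
risk is
\[
\mathcal R_{N,b}=\inf\,\sup_{\lambda\in\Theta}\E_\lambda(\hat\lambda-\lambda)^2,
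\]
where the infimum runs over all designs of width $b$ and all estimators
$\hat\lambda$ based on \eqref{eq:data}.

\subsection{Covariance of a single mode}
Let $x^\mu$ be a mode with drift $\mu>0$, regarded as a Gaussian vector in
$L^2(0,T)$ with covariance operator $C_\mu$. With $\omega_m=(m-\frac12)\pi/T$,
each of the families
\[
\psi_m(t)=\sqrt{2/T}\,\sin\omega_mt,\qquad
\chi_m(t)=\sqrt{2/T}\,\cos\omega_mt,\qquad m\geq1,
\]
is an orthonormal basis. Define a diagonal operator by
\[
D_\mu\psi_m=\sigma(m,\mu)\psi_m,\qquad\sigma(m,\mu)=\frac{m^{1-2H}}{\mu^2+m^2}.
\]

\begin{Lemma}\label{lem:cov}
The following bounds hold with constants depending only on $H$ and $T$.
\begin{itemize}
\item[(i)] $C_\mu\asymp D_\mu$.
\item[(ii)] The covariance of $\partial_\mu x^\mu$, the derivative with the noise
held fixed, is $\lesssim\mu^{-2}C_\mu$.
\item[(iii)] Let $\Sigma$ be the covariance matrix of
$(\langle x^\mu,\psi_m\rangle)_{m\leq n}$, and let
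$S=\Sigma^{-1/2}(\partial_\mu\Sigma)\Sigma^{-1/2}$. Then $\|S\|\lesssim1/\mu$ and
$\|S\|_2^2\lesssim1/\mu$, for every $n$.
\item[(iv)] $\tr C_\mu\lesssim\mu^{-2H}$, and
$-\partial_\mu\tr C_\mu\asymp\mu^{-2H-1}$ for all sufficiently large $\mu$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\cH$ be the completion of $C^1[0,T]$ under the norm
\[
|h|_\cH^2=\E\Big(\int_0^Th\d B_1^H\Big)^2
=c_H\int_\R\Big|\int_0^Th(t)\e^{i\omega t}\d t\Big|^2|\omega|^{1-2H}\d\omega,
\]
see \cite{PT}. We use two classical properties of the $L^2$-Sobolev spaces of order
$\frac12-H\in(-\frac12,\frac12)$, on the line and on the circle $\R/4T\mathbb Z$.
The norm of $h1_{[0,T]}$ in either space is equivalent to $|h|_\cH$, and
multiplication by $1_{[0,T]}$ is bounded on both spaces \cite{S}.

Extend $h$ to the circle by reflecting it oddly at $0$ and evenly at $T$, or the
other way round. Each extension is a signed sum of four isometric copies of
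$h1_{[0,T]}$, and multiplying it by $1_{[0,T]}$ recovers $h1_{[0,T]}$. Hence
\begin{equation}\label{eq:norms}
|h|_\cH^2\asymp\sum_mm^{1-2H}\langle h,\psi_m\rangle^2
\asymp\sum_mm^{1-2H}\langle h,\chi_m\rangle^2 .
\end{equation}
Put $Rg(s)=\int_s^T\e^{-\mu(t-s)}g(t)\d t$. This is a convolution whose Fourier
multiplier is bounded by $1/\mu$, followed by multiplication by $1_{[0,T]}$. Thus
\begin{equation}\label{eq:R}
\mu|Rh|_\cH\lesssim|h|_\cH .
\end{equation}
Since $\langle x^\mu,g\rangle$ is the Wiener integral of $Rg$, we have
$\langle C_\mu g,g\rangle=|Rg|_\cH^2$. Now (ii) follows from \eqref{eq:R} and
$\partial_\mu R=-R^2$.

For (i), take a finite sum $g=\sum g_m\psi_m$ and let $h=Rg$. Then
$g=\mu h-h'$ and $h(T)=0$. Integration by parts gives
$g_m=\mu\langle h,\psi_m\rangle+\omega_m\langle h,\chi_m\rangle$, so
\[
\frac{g_m^2}{\mu^2+\omega_m^2}\leq\langle h,\psi_m\rangle^2+\langle h,\chi_m\rangle^2 .
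\]
By \eqref{eq:norms}, $D_\mu\lesssim C_\mu$. Conversely, set
\[
p=\sum_m\frac{\mu g_m}{\mu^2+\omega_m^2}\psi_m,\qquad
q=\sum_m\frac{\omega_mg_m}{\mu^2+\omega_m^2}\chi_m .
\]
Then $g=\mu p-q'$ and $q(T)=0$, whence $h=q+\mu R(p-q)$. By \eqref{eq:R} and
\eqref{eq:norms}, $|h|_\cH^2\lesssim|p|_\cH^2+|q|_\cH^2\asymp\langle D_\mu g,g\rangle$.

For (iii), the functions $h_i=R\Sigma^{-1/2}\psi_i$, $i\leq n$, are orthonormal in
$\cH$, and
\[
S_{ij}=-\langle Rh_i,h_j\rangle_\cH-\langle h_i,Rh_j\rangle_\cH .
\]
The bound on $\|S\|$ follows from \eqref{eq:R}. By \eqref{eq:norms}, the functions
$m^{H-1/2}\psi_m$ form a Riesz basis of $\cH$. So (i) gives
\[
\|S\|_2^2\lesssim\sum_mm^{2H-1}|R\psi_m|_\cH^2
\lesssim\sum_m\frac1{\mu^2+m^2}\lesssim\frac1\mu .
\]

Finally, the variance $v(t)=\E[x^1(t)^2]$ of the mode with unit drift is continuous
and tends to $H\Gamma(2H)$, see \cite[Section~5.1]{KS}. By self-similarity,
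$\tr C_\mu=\mu^{-2H-1}\int_0^{\mu T}v(t)\d t$. This gives the first part of (iv).
Differentiation shows that $\mu^{2H+1}\partial_\mu\tr C_\mu\to-2H^2\Gamma(2H)T$ as
$\mu\to\infty$, which gives the second.
\end{proof}

\section{Lower bound}\label{sec:lower}

\subsection{Integration by parts}
Fix a design of width $b$. We first work in finite dimension. Identify the span of
$\psi_1,\dots,\psi_n$ with $\R^n$. Until the last step of the proof of
Theorem~\ref{thm:lower}, $x_k$ denotes the projection of the $k$-th mode onto this
space, and $\Sigma_k$ is its covariance matrix. Let $\cL$ be the span of the
vectors $(\psi_m(t))_{m\leq n}$, $t\in\mathcal T$. Then $\dim\cL\leq b$.

Take a smooth, compactly supported function $\varphi$ with $|\varphi|\leq1$. Let
$\Phi(x_1,\dots,x_N)$ be its value at the data \eqref{eq:data} computed from the
projected modes. The gradient of $\Phi$ in $x_k$ has the form
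\begin{equation}\label{eq:grad}
\nabla_k\Phi=\sum_{j\in\cN(k)}c_{kj}x_j+\ell_k,
\end{equation}
where the $c_{kj}$ are bounded scalar functions and $\ell_k$ is a bounded
$\cL$-valued function. Sums over $k,j$ below run over $k\leq N$ and $j\in\cN(k)$.

\begin{Lemma}\label{lem:ibp}
Let $F_0,\dots,F_L$ be mutually orthogonal subspaces of $\cL^\perp$, with
dimensions $n_l\geq9b$ and orthogonal projections $P_l$. Suppose that
$\Sigma_k\geq\sum_l\tau_{kl}P_l$ for all $k$, where $\tau_{kl}>0$. Let
$\gamma_{kj}^l$ be square-integrable functions of $(x_1,\dots,x_N)$ that do not
change when any $x_i$ is shifted by a vector of $F_0\oplus\dots\oplus F_L$. Then
\[
\Big|\E\sum_{l,k,j}c_{kj}\gamma_{kj}^l\Big|^2
\leq C\sum_{l,k,j}\frac{\E(\gamma_{kj}^l)^2}{n_l\tau_{kl}\tau_{jl}}
\]
with an absolute constant $C$.
\end{Lemma}

\begin{proof}
Realize $x_k=x_k'+\sum_l\sqrt{\tau_{kl}}\,z_{kl}$, where $z_{kl}$ is standard
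Gaussian in $F_l$, $x_k'$ is Gaussian, and all these vectors are independent.
Condition on $(x_k')_{k\leq N}$. The $\gamma_{kj}^l$ then become constants.

Fix $k,l$ and let $r=\#\cN(k)\leq b$. Let $Y$ be the $n_l\times r$ matrix with
columns $\tau_{jl}^{-1/2}P_lx_j$, $j\in\cN(k)$. Set
\[
W=Y^*Y,\qquad
g=\Big(\frac{\gamma_{kj}^l}{\sqrt{\tau_{kl}\tau_{jl}}}\Big)_{j\in\cN(k)},\qquad
u_{kl}=YW^{-1}g\in F_l .
\]
Since $Y^*u_{kl}=g$ and $u_{kl}\perp\cL$, formula \eqref{eq:grad} gives
\begin{equation}\label{eq:field}
\langle\nabla_{z_{kl}}\Phi,u_{kl}\rangle=\sum_{j\in\cN(k)}c_{kj}\gamma_{kj}^l .
\end{equation}
We have $|u_{kl}|^2\leq\|W^{-1}\|\,|g|^2$. The derivative of $u_{kl}$ with respect
to $Y$ in a direction $Z$ is
\[
(I-YW^{-1}Y^*)ZW^{-1}g-YW^{-1}Z^*u_{kl}.
\]
These two vectors are orthogonal. Summing their squared norms over the matrix
units $Z$, we obtain
\[
\|\nabla_zu_{kl}\|_2^2=(n_l-r)|W^{-1}g|^2+|u_{kl}|^2\tr W^{-1}
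\leq n_l\|W^{-1}\|^2|g|^2 .
\]

The matrix $Y$ is a standard Gaussian matrix plus a fixed matrix of rank at most
$b$. Project its columns onto an $(n_l-b)$-dimensional subspace orthogonal to the
range of that fixed matrix. This shows that $W\geq Z_0^*Z_0$, where $Z_0$ is a
standard Gaussian $(n_l-b)\times r$ matrix. Adding columns cannot increase its
least singular value. So we may use \eqref{eq:smin} with $p=n_l-b$ and $q=b+1$.
As $p-q+1\geq7n_l/9\geq7$, we get $\E\|W^{-1}\|^2\leq Cn_l^{-2}$. Conditionally on
$(x_k')$, therefore,
\[
\E|u_{kl}|^2+\E\|\nabla_zu_{kl}\|_2^2\leq C|g|^2/n_l .
\]

The field $u=(u_{kl})$ is smooth outside the set where one of the matrices $Y$ has
deficient rank. This algebraic set has codimension at least two, so almost every
line parallel to a coordinate axis misses it. Together with the last bound, this
shows that $u$ belongs to the Gaussian Sobolev space $\mathbb D^{1,2}$. Sum
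\eqref{eq:field} over $k,l$, apply \eqref{eq:div}, and average over $(x_k')$ using
Jensen's inequality.
\end{proof}

\subsection{Distance between the laws of the data}

\begin{Theorem}\label{thm:lower}
Assume \eqref{eq:growth} and let $H\in(0,1)$. For every design of width $b$, the
laws $\mathbb Q_\lambda$ of the data \eqref{eq:data} satisfy
\begin{equation}\label{eq:TV}
d_{TV}(\mathbb Q_\lambda,\mathbb Q_{\lambda'})\lesssim
|\lambda-\lambda'|\sqrt{\I_{N,b}},\qquad\lambda,\lambda'\in\Theta .
\end{equation}
Consequently, every estimator based on these data satisfies
\[
\sup_{\lambda\in\Theta}
\P_\lambda\big(|\hat\lambda-\lambda|\geq c\,\I_{N,b}^{-1/2}\big)\geq\tfrac14,
\]
and $\mathcal R_{N,b}\gtrsim1/\I_{N,b}$. If $\I_{N,b_N}$ stays bounded, no sequence
of estimators based on designs of widths $b_N$ is consistent at all points of
$\Theta$.
\end{Theorem}

\begin{proof}
We show that
\begin{equation}\label{eq:goal}
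|\partial_\lambda\E_\lambda\Phi|^2\lesssim\I_{N,b}
\end{equation}
uniformly in $\varphi$, $\lambda$ and all sufficiently large $n$. Put
$\xi_k=\Sigma_k^{-1/2}x_k$ and
$S_k=\frac12\Sigma_k^{-1/2}(\partial_\lambda\Sigma_k)\Sigma_k^{-1/2}$.
Differentiating the Gaussian density gives
\begin{equation}\label{eq:score}
\partial_\lambda\E_\lambda\Phi
=\E\Big[\Phi\sum_k\big(\langle\xi_k,S_k\xi_k\rangle-\tr S_k\big)\Big].
\end{equation}
By Lemma~\ref{lem:cov}(iii), $\|S_k\|\lesssim a_k$ and
$\|S_k\|_2^2\lesssim a_k^2\nu_k$. The sum in \eqref{eq:score} has variance
$2\sum_k\|S_k\|_2^2$, which proves \eqref{eq:goal} for $H<3/4$. In Steps 1--3 we
assume $H\geq3/4$.

\smallskip
\emph{Step 1: removing a part of small rank.}
Put $m_l=10\cdot2^lb$. Choose $L\geq0$ with $2^Lb\geq\nu_N$, and let $n\geq2m_L$.
For $0\leq l\leq L$ define
\[
F_l=\operatorname{span}\{\psi_m:m_l<m\leq2m_l\}\cap\cL^\perp,\qquad
\tau_{kl}=c_0\,\sigma(m_l,\nu_k).
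\]
Then $0.9\,m_l\leq n_l\leq m_l$. By Lemma~\ref{lem:cov}(i),
$\Sigma_k\geq\sum_l\tau_{kl}P_l$ for a sufficiently small constant $c_0$. Let
$U=\operatorname{span}\{\psi_m:m\leq2m_0\}$, which contains $F_0$. Let $\Pi_k$ be
the orthogonal projection onto
\[
\Sigma_k^{1/2}(U+\cL)+\Sigma_k^{-1/2}F_0 .
\]
Its rank is at most $31b$. Set $S_k'=(I-\Pi_k)S_k(I-\Pi_k)$ if $\nu_k>b$, and
$S_k'=0$ otherwise. Since $u\wedge1\leq\rho(u)$,
\[
\|S_k-S_k'\|_2^2\lesssim a_k^2(b\wedge\nu_k)\leq a_k^2\nu_k\rho(b/\nu_k).
\]
Replacing $S_k$ by $S_k'$ thus changes \eqref{eq:score} by at most
$C\sqrt{\I_{N,b}}$.

By Gaussian integration by parts, what remains is
$\E\sum_k\langle\nabla_k\Phi,v_k\rangle$, where $v_k=\Sigma_k^{1/2}S_k'\xi_k$. By
the choice of $\Pi_k$, the vector $v_k$ is orthogonal to $U+\cL$, and it does not
change when $x_k$ is shifted by a vector of $F_0$. Let $Q$ be the projection onto
$U^\perp$. By \eqref{eq:grad}, the remaining term equals
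\begin{equation}\label{eq:remaining}
\E\sum_{k,j}c_{kj}\gamma_{kj},\qquad
\gamma_{kj}=\langle x_j,v_k\rangle=\langle Qx_j,v_k\rangle .
\end{equation}
The functions $\gamma_{kj}$ are invariant under shifts from $F_0$, and they vanish
if $\nu_k\leq b$.

\smallskip
\emph{Step 2: the centered part of $\gamma_{kj}$.}
By Lemma~\ref{lem:cov}(iv),
$\E|v_k|^2\leq\|S_k\|^2\tr\Sigma_k\lesssim a_k^2\nu_k^{-2H}$. Since
$\sigma(m,\nu_j)$ decreases in $m$, we have $\|Q\Sigma_jQ\|\lesssim\tau_{j0}$ for
every $j$. Hence \eqref{eq:bilinear} gives, also for $j=k$,
\[
\var\gamma_{kj}\lesssim\tau_{j0}\,a_k^2\nu_k^{-2H}.
\]
Apply Lemma~\ref{lem:ibp} with the single space $F_0$. There are at most $b$
indices $j$ for each $k$, and $\tau_{k0}\asymp b^{1-2H}\nu_k^{-2}$ when $\nu_k>b$.
Therefore
\[
\Big|\E\sum_{k,j}c_{kj}(\gamma_{kj}-\E\gamma_{kj})\Big|^2
\lesssim\sum_{k:\,\nu_k>b}\frac{a_k^2\nu_k^{-2H}}{\tau_{k0}}
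\asymp\sum_{k:\,\nu_k>b}a_k^2\nu_k\Big(\frac b{\nu_k}\Big)^{2H-1}.
\]
This is $\lesssim\I_{N,b}$, because $u^{2H-1}\lesssim\rho(u)$ for $u\leq1$.

\smallskip
\emph{Step 3: the mean of $\gamma_{kj}$.}
By independence, $\E\gamma_{kj}=0$ for $j\neq k$. The Cauchy--Schwarz inequality
gives $|\E\gamma_{kk}|\lesssim a_k\nu_k^{-2H}$. Constants are invariant under all
shifts, so we may now use all the spaces $F_l$. For $\nu_k>b$ we have
\[
V_k:=\sum_{l=0}^Ln_l\tau_{kl}^2
\gtrsim\nu_k^{-4}\sum_{l\geq0:\,2^lb\leq\nu_k}(2^lb)^{3-4H}
\gtrsim\frac{\nu_k^{-1-4H}}{\rho(b/\nu_k)} .
\]
Apply Lemma~\ref{lem:ibp} with
$\gamma_{kk}^l=n_l\tau_{kl}^2V_k^{-1}\E\gamma_{kk}$, and with $\gamma_{kj}^l=0$ for
$j\neq k$. It yields
\[
\Big|\E\sum_kc_{kk}\E\gamma_{kk}\Big|^2
\lesssim\sum_{k:\,\nu_k>b}\frac{(\E\gamma_{kk})^2}{V_k}\lesssim\I_{N,b}.
\]
Steps 2 and 3 bound \eqref{eq:remaining}, and \eqref{eq:goal} follows.

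\smallskip
\emph{Step 4: conclusion.}
Integrate the bound on $\partial_\lambda\E_\lambda\Phi$ between $\lambda$ and
$\lambda'$, and let $n\to\infty$. Each mode is H\"older continuous and vanishes at
$0$. Its expansion in $(\psi_m)$ is thus the Fourier series of a H\"older
continuous periodic function, and converges uniformly. So the data of the
projected modes converge almost surely to \eqref{eq:data}. Taking the supremum over
$\varphi$ proves \eqref{eq:TV}.

Choose two points of $\Theta$ at distance $2c\,\I_{N,b}^{-1/2}$, with $c$ so small
that the total variation distance is at most $1/2$. The two error probabilities of
any test between them add up to at least $1/2$. Applied to the test that selects
the point nearer to $\hat\lambda$, this gives the bound in probability, and hence
the bound on $\mathcal R_{N,b}$. If $\I_{N,b_N}$ is bounded, the same argument
works with two fixed points and rules out consistency.
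\end{proof}

\section{Derivation of the estimator}\label{sec:estimator}

\subsection{Motivation}
This subsection is heuristic and is not used in the proofs. Take a set $J$ of $r$
modes whose drifts are of order $\nu\gg r$. The corresponding block of
\eqref{eq:G} is
\[
G_J=\sum_{m\geq1}y_my_m^*,\qquad y_m=(\langle x_k,\psi_m\rangle)_{k\in J},
\]
and the coordinates of $y_m$ have variance of order $\sigma(m,\nu)$. Most of
$\E G_J$ comes from frequencies $m\asymp\nu$. For $H>3/4$, however,
$\sum_m\sigma(m,\nu)^2$ is dominated by its first terms, so the energies fluctuate
mainly because of a few low frequencies.

These frequencies contribute a matrix of small rank, and appear as a few large
eigenvalues of $G_J-\E G_J$. A change of $\lambda$, in contrast, moves all the
eigenvalues. We therefore replace the trace of the centered block by a spectral
sum that gives less weight to large eigenvalues.

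\subsection{Definition}
Let $\varepsilon\in(0,1)$ be a small constant, to be fixed in
Proposition~\ref{prop:block}. Consider all $i\geq0$ with $2^{i+1}-1\leq N$ and
$\varepsilon2^{iM}\geq1$. Split $\{2^i,\dots,2^{i+1}-1\}$ into consecutive blocks
$J$ whose common size $r_J$ is the largest power of two not exceeding
$\min(b,2^i,\varepsilon2^{iM})$. For such a block put
\begin{gather*}
\nu_J=2^{iM},\qquad a_J=2^{i(M_1-M)},\qquad u_J=r_J/\nu_J\leq\varepsilon,\\
\kappa_J=\sqrt{u_J/\rho(u_J)},\qquad s_J=\nu_J^{-2H}\kappa_J,\qquad
w_J=a_Jr_J/\kappa_J .
\end{gather*}
Then $\kappa_J\leq1$, and $\kappa_J\to0$ uniformly in $J$ as $\varepsilon\to0$.
Define
\[
\phi(y)=\int_0^y\frac{\d z}{\sqrt{1+|z|}},\qquad\text{so that}\qquad
0<\phi'\leq1,\quad|y|\,\phi'(y)^2\leq1 .
\]
For a candidate value $\theta\in\Theta$ let
\[
Y_J(\theta)=\frac{G_J-\E_\theta G_J}{s_J},\qquad
f_J(\theta)=\tr\phi\big(Y_J(\theta)\big),\qquad
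\bar f_J(\theta)=\E_\theta f_J(\theta).
\]
Here $\E_\theta G_J$ is the diagonal matrix with entries $\tr C_{\mu_k(\theta)}$,
and $\bar f_J$ is a deterministic function. The estimating function is
\[
\Psi(\theta)=\cW^{-1/2}\sum_Jw_J\big(f_J(\theta)-\bar f_J(\theta)\big),\qquad
\cW=\sum_Jw_J^2 .
\]
It tends to be negative to the left of the true value and positive to the right.
To avoid choosing among its zeros, we define
\begin{equation}\label{eq:estimator}
\check\lambda_{N,b}=\lambda_-+\int_\Theta\zeta\big(\Psi(\theta)\big)\d\theta,
\end{equation}
where $\zeta=1$ on $(-\infty,-1]$, $\zeta=0$ on $[1,\infty)$, and $\zeta$ is
linear on $[-1,1]$. If there are no blocks, we set $\check\lambda_{N,b}=\lambda_-$.
The estimator takes values in $\Theta$, and it uses a design of width $b$ with
$\mathcal T=\emptyset$.

\begin{Remark}
On symmetric matrices, the map $Y\mapsto\tr\phi(Y)$ is $C^1$ with gradient
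$\phi'(Y)$. Hence
\begin{equation}\label{eq:lip}
|\tr\phi(Y)-\tr\phi(Y')|\leq\|Y-Y'\|_1 .
\end{equation}
For fixed $N$ and $b$, the estimator is therefore a Lipschitz function of the
matrix \eqref{eq:G}. Like the pathwise LSE, it involves no stochastic integral. It
is continuous under perturbations of the trajectories in $L^2(0,T)$.
\end{Remark}

\section{Speed of convergence}\label{sec:speed}

\subsection{A single block}
Fix a block $J$ and drop the index from $r,\nu,a,u,\kappa,s,Y,f$ and $\bar f$. The
constants in this subsection do not depend on $\varepsilon$. Let $D=D_\nu$, let $P$
be the projection onto the span of $\psi_1,\dots,\psi_r$, and let $Q=I-P$. Denote
by $\mathbf X:\R^J\to L^2(0,T)$ the operator with columns $x_k$, $k\in J$. Then
$G_J=\mathbf X^*\mathbf X$, and by Lemma~\ref{lem:cov}(i) each column has
covariance $\lesssim D$.

\begin{Lemma}\label{lem:block}
We have
\begin{equation}\label{eq:sums}
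\tr(PD)\lesssim s,\qquad r\|QD\|\lesssim s,\qquad r\tr(QD^2)\lesssim s^2 .
\end{equation}
If $\mathbf X':\R^J\to L^2(0,T)$ is centered and jointly Gaussian with $\mathbf X$,
and its columns have covariance $\lesssim D$, then
\begin{equation}\label{eq:tracenorm}
\E\|\mathbf X^*\mathbf X'-\E\mathbf X^*\mathbf X'\|_1\lesssim rs .
\end{equation}
Moreover, the matrix $\Xi=\mathbf X^*Q\mathbf X-\E\mathbf X^*Q\mathbf X$ satisfies
$\E\|\Xi\|^q\lesssim s^q$ for every $q\geq1$.
\end{Lemma}

\begin{proof}
The definition of $\rho$ gives $\kappa\geq\max(u,u^{2-2H})$. The bounds
\eqref{eq:sums} therefore follow from
\begin{gather*}
\tr(PD)\lesssim\nu^{-2H}u^{2-2H},\qquad
r\|QD\|\lesssim\nu^{-2H}\max(u,u^{2-2H}),\\
\tr(QD^2)\lesssim\nu^{-4}\sum_{r<m\leq\nu}m^{2-4H}+\nu^{-1-4H}
\lesssim\frac{\nu^{-1-4H}}{\rho(u)}=\frac{s^2}r .
\end{gather*}

For \eqref{eq:tracenorm}, insert $I=P+Q$ between the two factors. First,
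\[
\E\|\mathbf X^*P\mathbf X'\|_1
\leq\E\big[\|P\mathbf X\|_2\|P\mathbf X'\|_2\big]\lesssim r\tr(PD)\lesssim rs,
\]
and centering at most doubles this bound. By \eqref{eq:bilinear}, each of the $r^2$
entries of $\mathbf X^*Q\mathbf X'$ has variance $\lesssim\tr(QD^2)\lesssim s^2/r$.
The inequality $\|\cdot\|_1\leq\sqrt r\,\|\cdot\|_2$ completes the proof of
\eqref{eq:tracenorm}.

For a unit vector $v\in\R^J$, independence of the columns shows that $Q\mathbf Xv$
has covariance $\lesssim QD$. Apply \eqref{eq:LM} with $y=r(3+z)$, $z\geq0$. Take a
union bound over a $1/4$-net of the unit sphere with at most $9^r$ points. The
maximum of $|\langle\Xi v,v\rangle|$ over this net is at least $\|\Xi\|/2$. With
\eqref{eq:sums} we obtain $\P\big(\|\Xi\|>Cs(3+z)\big)\leq2\e^{-z}$, which gives
the moments.
\end{proof}

\begin{Proposition}\label{prop:block}
For a sufficiently small constant $\varepsilon$, the following holds for every
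block. Let $\theta,\lambda\in\Theta$ and $t=|\theta-\lambda|a/\kappa$. Then
\begin{equation}\label{eq:mean}
\sgn(\theta-\lambda)\big(\E_\lambda f(\theta)-\bar f(\theta)\big)
\gtrsim\frac{rt}{\sqrt{1+t}},
\end{equation}
and for every $q\geq2$
\begin{equation}\label{eq:fluct}
\E_\lambda|f(\theta)-\E_\lambda f(\theta)|^q\lesssim(1+t)^{q/2}.
\end{equation}
\end{Proposition}

\begin{proof}
We have $Y(\theta)=Y(\lambda)+\Delta$ with a deterministic diagonal matrix
$\Delta$. As $\nu\geq1/\varepsilon$, Lemma~\ref{lem:cov}(iv) applies when
$\varepsilon$ is small. It gives
\[
ctI\leq\sgn(\theta-\lambda)\Delta\leq CtI .
\]

\emph{The mean.} Let $y_1,\dots,y_r$ be the eigenvalues of $Y(\lambda)$. By
\eqref{eq:tracenorm}, $\E_\lambda\sum_i|y_i|\lesssim r$. Weyl's monotonicity of
eigenvalues and Jensen's inequality yield
\begin{equation}\label{eq:shift}
\sgn(\theta-\lambda)\big(\E_\lambda f(\theta)-\bar f(\lambda)\big)
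\geq\E_\lambda\sum_{i=1}^r\frac{ct}{\sqrt{1+|y_i|+ct}}
\gtrsim\frac{rt}{\sqrt{1+t}} .
\end{equation}
It remains to replace $\bar f(\lambda)$ by $\bar f(\theta)$. Construct the modes
for all parameter values $\vartheta\in\Theta$ from the same noise, and write
$\mathbf X_\vartheta$ for the resulting operator. Then
$\bar f(\vartheta)=\E\tr\phi(Z_\vartheta)$, where
\[
Z_\vartheta=s^{-1}\big(\mathbf X_\vartheta^*\mathbf X_\vartheta
-\E\mathbf X_\vartheta^*\mathbf X_\vartheta\big).
\]
By Lemma~\ref{lem:cov}(ii), the columns of
$a^{-1}\partial_\vartheta\mathbf X_\vartheta$ have covariance $\lesssim D$. So
\eqref{eq:tracenorm} gives $\E\|\partial_\vartheta Z_\vartheta\|_1\lesssim ar$, and
by \eqref{eq:lip}
\[
|\bar f(\theta)-\bar f(\lambda)|\lesssim ar|\theta-\lambda|=\kappa rt
\lesssim\sqrt\kappa\,\frac{rt}{\sqrt{1+t}} .
\]
The last step uses $\kappa(1+t)=\kappa+a|\theta-\lambda|\lesssim1$. For small
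$\varepsilon$ this error is at most half of the lower bound in \eqref{eq:shift}.
This proves \eqref{eq:mean}.

\emph{The fluctuations.} Write $Y=Y(\theta)$, and regard $f(\theta)$ as a function
of $\mathbf X$. Its derivative in the direction of an independent copy
$\widetilde{\mathbf X}$ is
$2s^{-1}\tr\big(\phi'(Y)\mathbf X^*\widetilde{\mathbf X}\big)$. Given $\mathbf X$,
this is a centered Gaussian variable with variance $\lesssim s^{-2}K$, where
\begin{equation}\label{eq:K}
K=\|D^{1/2}\mathbf X\phi'(Y)\|_2^2
\leq\|D^{1/2}Q\mathbf X\|_2^2+\tr(PD)\,\|P\mathbf X\phi'(Y)\|^2 .
\end{equation}
The first term has mean $\lesssim r\tr(QD^2)\lesssim s^2$. It is the squared norm
of a Gaussian vector, so its $L^{q/2}(\Omega)$ norm is $\lesssim s^2$ as well.

For the second term we use the identity
\[
\mathbf X^*P\mathbf X=sY-s\Delta-\Xi+\E_\lambda\mathbf X^*P\mathbf X .
\]
The last matrix is diagonal, with norm $\lesssim\tr(PD)\lesssim s$. Multiply the
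identity by $\phi'(Y)$ on both sides. Since $|y|\phi'(y)^2\leq1$ and
$0<\phi'\leq1$, we get
\[
\|P\mathbf X\phi'(Y)\|^2\lesssim s(1+t)+\|\Xi\| .
\]
By \eqref{eq:K} and Lemma~\ref{lem:block}, the $L^{q/2}(\Omega)$ norm of $K$ is
$\lesssim s^2(1+t)$. Pisier's inequality \eqref{eq:Pisier} now gives
\eqref{eq:fluct}.
\end{proof}

\subsection{Risk of the estimator}
From now on $\varepsilon$ is fixed. Define
\[
\I^*_{N,b}=\sum_{k=1}^Nk^{2M_1-M}\rho\Big(\frac{b\wedge k}{k^M}\Big).
\]

\begin{Theorem}\label{thm:upper}
Assume \eqref{eq:growth} and let $H\in(0,1)$. For every $p\geq1$, uniformly in
$1\leq b\leq N$,
\[
\sup_{\lambda\in\Theta}\E_\lambda|\check\lambda_{N,b}-\lambda|^p
\lesssim(\I^*_{N,b})^{-p/2}.
\]
If $\I^*_{N,b_N}\gtrsim N^\delta$ for some $\delta>0$, then
$\check\lambda_{N,b_N}$ is strongly consistent.
\end{Theorem}

\begin{proof}
We have $w_J^2=r_Ja_J^2\nu_J\rho(r_J/\nu_J)$ and
$\rho(u)\leq\rho(2u)\leq2\rho(u)$. So each dyadic range used by the estimator
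contributes comparable amounts to $\cW$ and to $\I^*_{N,b}$. The omitted initial
ranges contribute $O(1)$ to $\I^*_{N,b}$. The final incomplete range contributes at
most a constant times the preceding range. Hence $1+\cW\asymp\I^*_{N,b}$. As the
estimator lies in $\Theta$, we may assume $\cW\geq1$.

Put $\eta_J=w_J/(r_J\sqrt\cW)$ and $\eta=\max_J\eta_J$. If $J$ lies in the $i$-th
range, then $\cW\geq2^iw_J^2/r_J$ and $w_J^2/r_J^2\leq2^{iM}$. Thus
$\eta_J^2\leq2^{-i}$ and $\eta_J^2\leq2^{iM}/\cW$. Multiplying the $M$-th power of
the first inequality by the second, we obtain
\begin{equation}\label{eq:eta}
\eta^{M+1}\leq\cW^{-1/2}\leq1 .
\end{equation}

Fix $\theta\neq\lambda$. Let $z=|\theta-\lambda|\sqrt\cW$ and
$\Psi_\theta=\sgn(\theta-\lambda)\Psi(\theta)$. The number $t$ of
Proposition~\ref{prop:block} is $t_J=|\theta-\lambda|w_J/r_J\leq z\eta$. By
\eqref{eq:mean},
\[
\E_\lambda\Psi_\theta\geq\frac{c_1z}{\sqrt{1+z\eta}}
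\]
for a constant $c_1>0$. The blocks are independent. So \eqref{eq:fluct}, the
Marcinkiewicz--Zygmund inequality and Minkowski's inequality give
\[
\E_\lambda|\Psi_\theta-\E_\lambda\Psi_\theta|^q\lesssim(1+z\eta)^{q/2}.
\]
If $c_1z\geq2\sqrt{1+z\eta}$, Markov's inequality yields
\begin{equation}\label{eq:wrongsign}
\P_\lambda(\Psi_\theta<1)\lesssim\min\big\{1,(z^{-1}+\eta)^q\big\}.
\end{equation}
Otherwise $z^{-1}+\eta\geq c_1/2$, and \eqref{eq:wrongsign} is trivial.

By \eqref{eq:estimator},
$|\check\lambda_{N,b}-\lambda|\leq\int_\Theta1_{\{\Psi_\theta<1\}}\d\theta$. Take
$q=p(M+2)$. Minkowski's integral inequality, \eqref{eq:wrongsign} and
\eqref{eq:eta} give
\[
\big(\E_\lambda|\check\lambda_{N,b}-\lambda|^p\big)^{1/p}
\lesssim\cW^{-1/2}\int_0^\infty\min(1,z^{-M-2})\d z+\eta^{M+2}
\lesssim\cW^{-1/2}.
\]
The last assertion follows from the Borel--Cantelli lemma with $p>2/\delta$.
\end{proof}

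\begin{Theorem}\label{thm:minimax}
Assume \eqref{eq:growth} and let $H\in(0,1)$. Then
$\mathcal R_{N,1}\asymp1/\I_{N,1}$. If the exponents do not satisfy
\eqref{eq:exception}, then
\[
\mathcal R_{N,b}\asymp\frac1{\I_{N,b}}\qquad\text{uniformly in }1\leq b\leq N .
\]
In both statements the order is attained by $\check\lambda_{N,b}$. If
$2M_1+1>M\max(1,4H-2)$, in particular if $M_1=M$, then
\begin{equation}\label{eq:explicit}
\mathcal R_{N,b}\asymp\frac{N^{-(2M_1-M+1)}}{\rho(b/N^M)} .
\end{equation}
\end{Theorem}

\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to compare
$\I^*_{N,b}$ with $\I_{N,b}$. The two sums are equal if $b=1$ or $H<3/4$. They are
also equal if $M\leq1$, because then $\rho(k/k^M)=1$. If $2M_1+1<M$, both are of
order one.

There remains the case $H\geq3/4$ and $2M_1+1>(4H-2)M$. The terms with
$k\geq N/2$ give $\I^*_{N,b}\gtrsim N^{2M_1-M+1}\rho(b/N^M)$. Fix $\delta>0$ with
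$2M_1+1>(4H-2+\delta)M$. For $y\geq1$ we have
$\rho(yu)\lesssim y^{4H-3+\delta}\rho(u)$. Hence
\[
\I^*_{N,b}\leq\I_{N,b}
\lesssim\rho\Big(\frac b{N^M}\Big)\sum_{k=1}^Nk^{2M_1-M}
\Big(\frac Nk\Big)^{M(4H-3+\delta)}
\lesssim N^{2M_1-M+1}\rho\Big(\frac b{N^M}\Big).
\]
This also proves \eqref{eq:explicit} for $H\geq3/4$. For $H<3/4$ it follows
directly from \eqref{eq:I}.
\end{proof}

\begin{Remark}
For $M_1=M$ and $b=1$, the risk \eqref{eq:explicit} is of order $N^{-(M+1)}$,
$N^{-(M+1)}\log N$ or $N^{-(4M(1-H)+1)}$, according as $H<3/4$, $H=3/4$ or
$H>3/4$. These are the squared rates obtained for the pathwise LSE in
\cite[Section~5]{KS}. Thus no reweighting or nonlinear transformation of the
energies and terminal values improves them uniformly in $\lambda$.
\end{Remark}

\subsection{Example}
Consider the equation studied in \cite[Section~5.3]{KS},
\[
\d X(t)=(\lambda_1\Delta-\lambda_2)X(t)\d t+\d B^H(t),\qquad X(0)=0,
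\]
where $\Delta$ is now the Dirichlet Laplacian on a smooth bounded domain in
$\R^d$. One coefficient is unknown and the other is known, with $\lambda_1>0$ and
$\lambda_2\geq0$. Weyl's law gives $M=2/d$.

For the diffusivity $\lambda_1$ we have $M_1=M$. If $H>3/4$, then
\[
\sqrt{\mathcal R_{N,b}}\asymp
N^{-1/2-1/d}\max\big(1,N^{2/d}/b\big)^{2H-3/2}.
\]
The rate of the MLE is attained if and only if $b\gtrsim N^{2/d}$, which is
possible exactly when $d\geq2$. At $H=3/4$, the whole matrix removes the factor
$\sqrt{\log N}$ of the pathwise LSE if $d\geq2$, and cannot remove it if $d=1$.

For the mean-reversion coefficient $\lambda_2$ we have $M_1=0$, so
\eqref{eq:exception} fails again. The sum $\I_{N,1}$ diverges if and only if
\[
d\geq\max(2,\,8H-4).
\]
This condition is therefore necessary and sufficient for the existence of a
consistent estimator based on the energies and terminal values. For the whole
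matrix and $d\geq2$, we have $\I_{N,N}=\sum_{k\leq N}k^{-2/d}$ for every $H$.

The table compares the minimax root mean square errors for $H>3/4$ with the rate
of the MLE from \cite{CLP}. A dash means that no consistent estimator exists.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
&\text{data of the LSE}&\text{whole matrix}&\text{MLE}\\\hline
\lambda_1,\ d=1&N^{-(9/2-4H)}&N^{-(3-2H)}&N^{-3/2}\\
\lambda_1,\ d\geq2&N^{-1/2-4(1-H)/d}&N^{-1/2-1/d}&N^{-1/2-1/d}\\
\lambda_2,\ d=2&\text{--}&(\log N)^{-1/2}&(\log N)^{-1/2}\\
\lambda_2,\ d=3,\ H>7/8&\text{--}&N^{-1/6}&N^{-1/6}
\end{array}
\]

\section{Conclusions}\label{sec:conclusions}

For a leading coefficient, the slower convergence of the pathwise LSE at
$H\geq3/4$ is forced by the data it uses. For $H>3/4$, the cross-products of the
independent modes recover a power of $N$, and they recover the whole loss exactly
when $M\leq1$. Outside the range \eqref{eq:exception}, the sum \eqref{eq:I}
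determines the minimax risk at every intermediate width.

Within that range, which concerns only certain lower-order coefficients, we have
proved $1/\I_{N,b}\lesssim\mathcal R_{N,b}\lesssim1/\I^*_{N,b}$. These two bounds
need not agree as $b$ grows. We have not determined sharp constants or treated
nonzero initial conditions. The centering functions $\bar f_J$ do not depend on
the data, but we have no closed formula for them, and we have not analyzed the
effect of approximating them numerically.

\appendix
\section{Elements from Gaussian analysis}

\subsection{Quadratic forms}
Let $U,V$ be centered, jointly Gaussian vectors in a separable Hilbert space, with
covariance operators $C_U,C_V$. Write $U=K_1\xi$ and $V=K_2\xi$ with a standard
Gaussian sequence $\xi$. Then
\begin{equation}\label{eq:bilinear}
\var\langle U,V\rangle\leq2\|K_1^*K_2\|_2^2=2\tr(C_UC_V).
\end{equation}
By \cite[Lemma~1]{LM} and finite-dimensional approximation, for $y>0$,
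\begin{equation}\label{eq:LM}
\P\Big(\big||U|^2-\E|U|^2\big|>2\|C_U\|_2\sqrt y+2\|C_U\|y\Big)\leq2\e^{-y}.
\end{equation}

\subsection{Two inequalities for derivatives}
Equip a Euclidean space with the standard Gaussian measure. A vector field
$u\in\mathbb D^{1,2}$ lies in the domain of the divergence $\delta$, and
$\E\delta(u)^2\leq\E|u|^2+\E\|\nabla u\|_2^2$, see \cite[Proposition~1.3.1]{Nu}. By
duality, every $\Phi\in\mathbb D^{1,2}$ with $|\Phi|\leq1$ satisfies
\begin{equation}\label{eq:div}
|\E\langle\nabla\Phi,u\rangle|^2\leq\E|u|^2+\E\|\nabla u\|_2^2 .
\end{equation}

Let $U$ be a centered Gaussian vector in a separable Hilbert space, and let
$\widetilde U$ be an independent copy. If $f$ is a $C^1$ function with $f(U)$
integrable and $q\geq1$, then \cite[Theorem~2.2]{P}
\begin{equation}\label{eq:Pisier}
\E|f(U)-\E f(U)|^q\leq(\pi/2)^q\,\E|\langle\nabla f(U),\widetilde U\rangle|^q .
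\end{equation}

\subsection{The least singular value}
Let $Z$ be a $p\times q$ matrix with independent standard Gaussian entries, where
$p\geq q\geq2$. A bound of Chen and Dongarra \cite{CD}, in the form given in
\cite[Proposition~A.3]{HMT}, implies that
\begin{equation}\label{eq:smin}
\P\Big(\|(Z^*Z)^{-1}\|^{1/2}\geq\frac{\e\sqrt p}{p-q+1}\,y\Big)
\leq y^{-(p-q+1)},\qquad y\geq1 .
\end{equation}

\end{document}
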